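# From Posterior Decay to Regret: A Short Proof of the Guarantees for LLM-Driven Autonomous Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Chen, Zhang and Yang (2024) proved that a large language model (LLM) Planner with $\epsilon$-greedy exploration has regret $\tilde{\mathcal O}(H^{3/2}\sqrt{T/\eta})$, plus a term proportional to the pretraining error. We give a short proof of this theorem in both the perfect and the practical setting, with the same algorithm, assumptions and error term. The proof follows one bounded quantity, the posterior mass of the wrong environments. Its expectation decays geometrically whichever language model chooses the subgoals. One application of the Cauchy–Schwarz inequality transfers this decay to a learned translator, and a coupling with the expert turns it into regret. The online analysis needs no concentration inequality. It also shows that retuning $\epsilon$ improves the leading term to $\tilde{\mathcal O}(H\sqrt{T/\eta})$.

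## 1 Introduction

An LLM can act in the physical world only through other components. In the Planner-Actor-Reporter (PAR) system of He et al. (2024), the LLM proposes subgoals, an Actor carries them out, and a Reporter translates the resulting states into text. An ideally pretrained LLM imitates the expert of an environment drawn from its posterior. The main result of that paper is that occasional exploration then gives $\sqrt T$ regret, up to pretraining error. It is stated for a perfect system (their Theorem 4.6) and for a system trained on finite data (their Theorem 5.7).

To our knowledge, the original proofs are the only ones available. They treat the two settings by separate high-probability arguments. We ask three questions. **(a)** Is a concentration inequality needed to control the posterior? **(b)** Does the practical setting need its own posterior analysis? **(c)** Is the factor $H^{3/2}$ needed?

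For Question **(a)**, regret is an expectation, so only the expected posterior error matters. That error is at most a constant times a sum of square roots of likelihood ratios. In each episode, the mean of each square root contracts by a factor $1-\epsilon\eta$ (Lemma 4.4).

For Question **(b)**, this contraction uses nothing about the LLM. It therefore holds in a hybrid system that pairs the *pretrained* LLM with the *true* translator. The deployed system differs from the hybrid by a single change of measure. Since the posterior error lies in $[0,1]$, Cauchy–Schwarz carries the bound across in one line.

For Question **(c)**, an episode loses at most $H$, however many wrong subgoals it contains. We therefore charge only the first disagreement with the expert. The union bound over steps then costs $\log H$ instead of $H$ (Theorem 4.5).

Both original theorems follow by substitution, and we keep their numbers, 4.6 and 5.7. We also reprove the translator guarantee (Theorem 5.5), so no result proved by He et al. is assumed. The only quoted result is the transformer bound of Zhang et al. (2023). He et al. also quote it, and here it serves only to give a value to the symbol $\Delta_{\mathtt{LLM}}$.

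## 2 Preliminaries and Related Works

**Notation.** For distributions $P$ and $Q$, let
$$
D_{\rm TV}(P,Q)=\tfrac12\sum|P-Q|,\qquad D_{\rm H}^2(P,Q)=1-\sum\sqrt{PQ},\qquad \chi^2(Q\,\|\,P)=\sum\frac{(Q-P)^2}{P}.
$$
On spaces that are not discrete, sums are integrals of densities. Recall that $P$ and $Q$ have a *maximal coupling*, under which the two samples differ with probability $D_{\rm TV}(P,Q)$.

**In-Context Decision Making.** The Bayesian view of in-context learning was developed by Xie et al. (2021) and Zhang et al. (2023), and Lee et al. (2023) connected it to posterior sampling. For problems without state transitions, Wang et al. (2024) split the regret of a pretrained transformer into a prediction error and a cost of posterior concentration.

**Posterior Decay.** Square roots of likelihood ratios are a classical tool, going back to the affinity of Bhattacharyya (1943). Walker (2004) used them to prove Bayesian consistency. Exponential error bounds for adaptively chosen experiments appear in Chernoff (1959) and Nitinawarat et al. (2013). Kim (2017) and Jafarnia-Jahromi et al. (2022) bound the regret of posterior sampling over a finite class by summing an exponentially decaying expected posterior error. We follow that plan.

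**Imitation and Contrastive Learning.** Comparing a learner with an expert up to the first mistake is the argument of Ross and Bagnell (2010). Our translator bound treats the contrastive loss as a likelihood (Gutmann and Hyvärinen, 2010; Qiu et al., 2022). It then runs the usual Hellinger argument for maximum likelihood (van de Geer, 2000; Agarwal et al., 2020).

**The Original Proof.** The model, the algorithm and the extra exploration that compensates for translator error are due to He et al. (2024). Their Lemma D.1 already uses Cauchy–Schwarz to balance a Hellinger affinity against a $\chi^2$-divergence, episode by episode inside a tail bound. Our contribution is to apply these tools to the bounded posterior error itself, through the hybrid system.

This removes both of their posterior concentration lemmas (C.1 and D.1), the Donsker–Varadhan formula, the performance difference lemma and the variational formula for $\chi^2$. It also removes any need to count exploration episodes. They count these by a dyadic argument in the perfect setting (Lemma F.5). In the practical setting, they suppose that exactly $\epsilon t$ of the first $t$ episodes explore.

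## 3 Theoretical Framework for LLM Agents

We recall the model of He et al. (2024). Numbered references are to its arXiv version.

### 3.1 Planner-Actor-Reporter System

**High-level POMDP.** The Actor and the physical dynamics are summarized by an unknown element $z$ of a finite set $\mathcal Z$. An episode has a task $\omega$ and $H$ steps, and starts from a fresh state $s_1\sim\rho$. At step $h$, the Reporter emits $o_h\sim\mathbb O(\cdot\mid s_h)$, which earns the reward $r_h(o_h,\omega)\in[0,1]$. If $h<H$, the Planner then picks a subgoal $g_h\sim\pi_h(\cdot\mid\tau_h,\omega)$, where $\tau_h=(o_1,g_1,\dots,o_h)$. The next state is $s_{h+1}\sim\mathbb P_{z,h}(\cdot\mid s_h,g_h)$.

The law of a trajectory factors as
$$
\mathbb P_z^\pi(\tau_h)=\mathbb P_z(\tau_h)\prod_{j<h}\pi_j(g_j\mid\tau_j,\omega),\tag{3.1}
$$
where $\mathbb P_z(\tau_h)$ is the probability of $o_{1:h}$ when the subgoals $g_{1:h-1}$ are imposed.

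**Interactive Protocol.** The Planner faces $T$ episodes in one environment $z$, with arbitrary tasks $\omega^1,\dots,\omega^T$. Its prompt at step $h$ of episode $t$ is
$$
\mathtt{pt}_h^t=(\omega^1,\tau_H^1,\dots,\omega^{t-1},\tau_H^{t-1},\omega^t,\tau_h^t).
$$
The deployed system uses a pretrained language model $\widehat{\mathtt{LLM}}$, and a pretrained translator $\hat{\mathbb O}$ in place of $\mathbb O$. We write $\hat{\mathbb P}$ and $\hat{\mathbb E}$ for probability and expectation in this run, with the pretrained models held fixed.

### 3.2 Performance Metric and Pretraining

**Performance Metric.** Let $\mathcal J_z(\pi,\omega)$ and $\hat{\mathcal J}_z(\pi,\omega)$ be the expected total rewards of $\pi$ under $\mathbb O$ and $\hat{\mathbb O}$. Let $\pi_z^*$ and $\hat\pi_z^*$ be their respective maximizers. If $\hat\pi^t$ is the policy played in episode $t$, then
$$
{\rm Reg}_z(T)=\sum_{t=1}^T\hat{\mathbb E}\big[\hat{\mathcal J}_z(\hat\pi_z^*,\omega^t)-\hat{\mathcal J}_z(\hat\pi^t,\omega^t)\big]\le HT .
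$$

**LLM Pretraining.** The data consist of $N_{\rm p}$ independent samples. Each draws an environment $z'$ from a prior $\mathcal P_{\mathcal Z}$ and runs $T_{\rm p}$ episodes with the translator $\mathbb O$. The task distribution and the behavior policy do not depend on $z'$.

At a subgoal position, the prediction target is an expert label drawn from $\pi^*_{z',h}(\cdot\mid\tau_h,\omega)$. These labels never enter the context. Elsewhere the target is the next token. The ideal model $\mathtt{LLM}(\cdot\mid S)$ is the conditional law of the target given the context $S$. The model $\widehat{\mathtt{LLM}}$ minimizes the empirical cross-entropy over a class of transformers. Throughout, $T\le T_{\rm p}$.

**Translator Pretraining.** Each of the $n=N_{\rm p}T_{\rm p}H$ recorded states $s_i$ receives an independent fair label $y_i\in\{0,1\}$. If $y_i=1$, the state is paired with its report $o_i\sim\mathbb O(\cdot\mid s_i)$. Otherwise it is paired with $o_i\sim\mathcal P^-$, where $\mathcal P^-$ is a fixed distribution of full support. Given a finite class $\mathcal F$ of positive functions, set
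$$
\mathbb D_f(y\mid o,s)=\frac{f(o,s)^y}{1+f(o,s)},\qquad
\hat f\in\operatorname*{argmax}_{f\in\mathcal F}\prod_{i=1}^n\mathbb D_f(y_i\mid o_i,s_i),\qquad
\hat{\mathbb O}(o\mid s)=\hat f(o,s)\,\mathcal P^-(o).
$$

We write $\bar{\mathbb P}_{\mathtt{LLM}}$ and $\bar{\mathbb P}_{\mathtt{Rep}}$ for the average laws of the pretraining contexts and states, and $\bar{\mathbb E}_{\mathtt{LLM}}$ and $\bar{\mathbb E}_{\mathtt{Rep}}$ for the corresponding expectations. In particular, $\bar{\mathbb P}_{\mathtt{Rep}}=n^{-1}\sum_i\mu_i$, where $\mu_i$ is the law of $s_i$ given the earlier data.

**Remark 3.1.** In three places we follow the proofs of He et al. rather than an evident misprint. The Planner explores with probability $\epsilon$, although their pseudocode swaps the two branches. A negative sample replaces the observation rather than the state. The symbol $\lambda_{\min}$ in their exploration rate means $\lambda_R$. Like them, we treat $\hat{\mathbb O}$ as a probability kernel. Remark B.1 covers the case where it must first be normalized.

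## 4 LLM Planning via Posterior Decay

In §4.1 we bound the distance from the ideal LLM to the expert by the posterior error. In §4.2 we control that error and deduce the regret bound.

### 4.1 Bayesian Aggregated Imitation Learning

For the prompt $\mathtt{pt}_h^t$, define the likelihood, the posterior and the *posterior error* by
$$
\ell(z')=\mathbb P_{z'}(\tau_h^t)\prod_{i<t}\mathbb P_{z'}(\tau_H^i),\qquad
w(z')=\frac{\mathcal P_{\mathcal Z}(z')\,\ell(z')}{\sum_{z''}\mathcal P_{\mathcal Z}(z'')\,\ell(z'')},\qquad
u_h^t=\sum_{z'\ne z}w(z').
$$

**Proposition 4.1 (He et al., 2024).** *The ideal model satisfies $\mathtt{LLM}(\cdot\mid\mathtt{pt}_h^t)=\sum_{z'}w(z')\,\pi^*_{z',h}(\cdot\mid\tau_h^t,\omega^t)$. Consequently,*
$$
D_{\rm TV}\big(\mathtt{LLM}(\cdot\mid\mathtt{pt}_h^t),\ \pi^*_{z,h}(\cdot\mid\tau_h^t,\omega^t)\big)\le u_h^t .
$$

*Proof.* By (3.1), the pretraining probability of the prompt given $z'$ is $\ell(z')$ times a factor that does not depend on $z'$. Hence $w$ is the posterior. Given $z'$ and the prompt, the label has law $\pi^*_{z',h}$, which gives the mixture. The true expert has weight $1-u_h^t$ in it. $\square$

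As in the original paper, this formula also specifies the ideal model on prompts that the task distribution or the behavior policy never produces.

### 4.2 LLM-Empowered Planning Algorithm

> **Algorithm 1 (He et al., 2024).** In each episode $t=1,\dots,T$:
>
> 1. Receive $\omega^t$ and toss an independent coin $\mathcal I_t\sim{\rm Bernoulli}(\epsilon)$.
> 2. At each step $h<H$, draw a recommendation from $\widehat{\mathtt{LLM}}(\cdot\mid\mathtt{pt}_h^t)$. If $\mathcal I_t=0$, execute it. If $\mathcal I_t=1$, execute a subgoal drawn from $\pi_{h,\mathtt{exp}}(\cdot\mid\tau_h^t)$.

**Definition 4.2 ($\eta$-distinguishability).** For $\eta\in(0,1]$, the policy $\pi_{\mathtt{exp}}$ is $\eta$-distinguishable if $D_{\rm H}^2\big(\mathbb P_z^{\pi_{\mathtt{exp}}}(\tau_H),\mathbb P_{z'}^{\pi_{\mathtt{exp}}}(\tau_H)\big)\ge\eta$ whenever $z\ne z'$.

**Assumption 4.3 (Prior Coverage).** For all $z,z'\in\mathcal Z$, we have $\mathcal P_{\mathcal Z}(z')\le c_{\mathcal Z}\,\mathcal P_{\mathcal Z}(z)$. In particular, $c_{\mathcal Z}\ge1$.

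From now on, $\pi_{\mathtt{exp}}$ is $\eta$-distinguishable and Assumption 4.3 holds. We measure the two pretrained models by any finite numbers $\kappa,\beta\ge0$ such that
$$
\chi^2\big(\hat{\mathbb O}(\cdot\mid s)\,\|\,\mathbb O(\cdot\mid s)\big)\le\kappa\quad\text{for all }s,\tag{4.1}
$$
$$
\hat{\mathbb E}\Big[D_{\rm TV}\big(\widehat{\mathtt{LLM}}(\cdot\mid\mathtt{pt}_h^t),\mathtt{LLM}(\cdot\mid\mathtt{pt}_h^t)\big)\Big]\le\beta\quad\text{for all }t\le T,\ h<H.\tag{4.2}
$$
Let $\mathbb E$ denote expectation in the *hybrid run*. In this run, Algorithm 1 still uses $\widehat{\mathtt{LLM}}$, but the reports come from $\mathbb O$.

**Lemma 4.4 (Posterior Decay).** *Suppose that (4.1) holds. For every $\widehat{\mathtt{LLM}}$, every $\epsilon\in[0,1]$ and all $h,t$,*
$$
\mathbb E[u_h^t]\le c_{\mathcal Z}|\mathcal Z|\,e^{-\epsilon\eta(t-1)},\qquad
\hat{\mathbb E}[u_h^t]\le\sqrt{e\,c_{\mathcal Z}|\mathcal Z|}\;e^{-(\epsilon\eta-H\kappa)t/2}.
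$$

*Proof.* See §A.1. $\square$

Exploration adds $\epsilon\eta$ to the rate of decay, and translator error takes away at most $H\kappa$. This explains the exploration probability in the next theorem. Write
$$
M=3+\log(H^2c_{\mathcal Z}|\mathcal Z|),\qquad \Lambda=\log(c_{\mathcal Z}|\mathcal Z|\sqrt T).
$$
We assume $|\mathcal Z|\ge2$. Otherwise $u_h^t=0$, and the term containing $M$ in Theorem 4.5 can be deleted.

**Theorem 4.5 (Regret with Arbitrary Models).** *Let $\epsilon_0>0$, and run Algorithm 1 with $\epsilon=\min\{1,\epsilon_0+H\kappa/\eta\}$. If (4.1) and (4.2) hold, then*
$$
{\rm Reg}_z(T)\le HT\epsilon_0+\frac{HM}{\eta\epsilon_0}+H^2T\Big(\frac\kappa\eta+\sqrt{\frac{2\kappa}{H}}+\beta\Big).
$$

*Proof.* See §A.2. $\square$

The system is *perfect* if $\hat{\mathbb O}=\mathbb O$ and $\widehat{\mathtt{LLM}}=\mathtt{LLM}$. In that case we may take $\kappa=\beta=0$.

**Theorem 4.6 (Regret under Perfect Setting).** *In a perfect system, run Algorithm 1 with $\epsilon=\min\{1,\epsilon_0\}$. For every $z$ and every task sequence,*
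$$
{\rm Reg}_z(T)\le
\begin{cases}
7H^{3/2}\sqrt{T\Lambda/\eta}&\text{if }\epsilon_0=\sqrt{H\Lambda/(T\eta)},\\[2pt]
2H\sqrt{TM/\eta}&\text{if }\epsilon_0=\sqrt{M/(T\eta)}.
\end{cases}\tag{4.3}
$$

*Proof.* See §A.3. $\square$

The first line is the theorem of He et al., with their exploration probability and no hidden logarithmic factors. The second line improves it by $\sqrt H$, up to logarithms.

## 5 Performance under Practical Setting

It remains to find values of $\beta$ and $\kappa$ for the pretrained models. All assumptions in this section are those of He et al. (2024).

### 5.1 Pretraining the Language Model

**Assumption 5.1 (Boundedness).** Almost surely, every token in the pretraining data has Euclidean norm at most $R$.

**Assumption 5.2 (Ambiguity).** Given any environment and any context of length less than $2HT_{\rm p}$, every next token has pretraining probability at least $c_0>0$.

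**Theorem 5.3 (Zhang et al., 2023, Theorem 5.3, in the form quoted by He et al.).** *Let $N=2HN_{\rm p}T_{\rm p}$. Under Assumptions 5.1 and 5.2, with probability at least $1-\delta$,*
$$
\bar{\mathbb E}_{\mathtt{LLM}}\Big[D_{\rm TV}\big(\mathtt{LLM}(\cdot\mid S),\widehat{\mathtt{LLM}}(\cdot\mid S)\big)\Big]\le\Delta_{\mathtt{LLM}},\tag{5.1}
$$
*where*
$$
\Delta_{\mathtt{LLM}}=\mathcal O\bigg(\inf_{\theta}\sqrt{\bar{\mathbb E}_{\mathtt{LLM}}\big[D_{\rm KL}(\mathtt{LLM}\,\|\,\mathtt{LLM}_\theta)\big]}+\frac{t_{\rm mix}^{1/4}\log\frac1\delta}{N^{1/4}}+\sqrt{\frac{t_{\rm mix}}{N}}\Big(\bar D\log(1+\bar BN)+\log\frac1\delta\Big)\bigg).
$$
*Here $\theta$ ranges over the transformer class, $\bar D$ and $\bar B$ are the size and norm parameters of that class, and $t_{\rm mix}$ is the mixing time of the chain of contexts. These are defined in §A.2 of He et al.*

We never use the form of $\Delta_{\mathtt{LLM}}$. The argument works for any number satisfying (5.1), including the left-hand side itself.

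### 5.2 Pretraining the Translator

**Assumption 5.4 (Realizability).** The class $\mathcal F$ contains $f^*(o,s)=\mathbb O(o\mid s)/\mathcal P^-(o)$. Every $f\in\mathcal F$ satisfies $1/B^-_{\mathcal F}\le f\le B_{\mathcal F}$.

**Theorem 5.5 (Pretrained Translator).** *Under Assumption 5.4, with probability at least $1-\delta$,*
$$
\bar{\mathbb E}_{\mathtt{Rep}}\Big[\chi^2\big(\hat{\mathbb O}(\cdot\mid s)\,\|\,\mathbb O(\cdot\mid s)\big)\Big]\le\Delta_{\mathtt{Rep}}^2:=\frac{32B_{\mathcal F}^2B^-_{\mathcal F}\log(n|\mathcal F|/\delta)}{n}.\tag{5.2}
$$

*Proof.* See §B.1. $\square$

This is the quantity $\Delta_{\mathtt{Rep}}$ of He et al. with its constant made explicit. Any larger constant works equally well below.

### 5.3 Performance with the Pretrained PAR System

**Assumption 5.6 (Coverage).** There are constants $\lambda_S,\lambda_R>0$ with the following properties.

1. In every environment, $\hat{\mathbb P}(\mathtt{pt}_h^t=S)\le\lambda_S\,\bar{\mathbb P}_{\mathtt{LLM}}(S)$ for all $S$, $t\le T$ and $h<H$.
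2. Every state has probability $\bar{\mathbb P}_{\mathtt{Rep}}(s)\ge\lambda_R$. In particular, $\lambda_R\le1$.

**Theorem 5.7 (Regret under Practical Setting).** *Let $\pi_{\mathtt{exp}}$ be $\eta$-distinguishable, let $T\le T_{\rm p}$, and let Assumptions 4.3, 5.1, 5.2, 5.4 and 5.6 hold. Take $\delta=1/\sqrt T$, and run Algorithm 1 with*
$$
\epsilon=\min\Big\{1,\ \epsilon_0+\frac{H\Delta_{\mathtt{Rep}}^2}{\eta\lambda_R}\Big\},\qquad \epsilon_0=\sqrt{\frac{H\Lambda}{T\eta}} .
$$
*With probability at least $1-2\delta$ over the pretraining data, for every $z$ and every task sequence,*
$$
{\rm Reg}_z(T)\le7H^{3/2}\sqrt{\frac{T\log(c_{\mathcal Z}|\mathcal Z|\sqrt T)}{\eta}}+H^2T\Big(\frac{\Delta_{\mathtt{Rep}}^2}{\eta\lambda_R}+\frac{2\Delta_{\mathtt{Rep}}}{\lambda_R}+\lambda_S\Delta_{\mathtt{LLM}}\Big).
$$
*The inequality also holds in expectation over the pretraining data after adding $2H\sqrt T$ to the right-hand side. If instead $\epsilon_0=\sqrt{M/(T\eta)}$, the first term becomes $2H\sqrt{TM/\eta}$.*

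*Proof.* See §B.2. $\square$

The expression in parentheses is exactly the pretraining error $\Delta_{\rm p}$ of He et al., so this recovers their theorem in full.

**Extension.** In the perfect $K$-Actor system of He et al. (§B.2 there), the expert policy is a product over Actors. The LLM is queried once per Actor, and each answer is a mixture of experts with the same weights $w$. The joint recommendation is therefore within total variation $Ku_h^t$ of the expert.

This multiplies the constant $A$ in §A.2 by $K$, which replaces $M$ by $M+2\log K$. With the corresponding $\epsilon_0$, the regret is at most $2H\sqrt{T(M+2\log K)/\eta}$. Their bound for this system is $\tilde{\mathcal O}(H^{3/2}\sqrt{TK\Lambda/\eta})$. We do not treat their world-model variant, which uses a different algorithm.

## 6 Conclusion

Both regret guarantees for the PAR system follow from one estimate on the expected posterior error. Exploration makes this error decay geometrically for any language model, and translator error only slows the decay. Working in expectation handles the two settings together and improves the dependence on the horizon and on the number of Actors.

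---

# Appendix

## A Proofs for Section 4: Planning

### A.1 Proof of Lemma 4.4

**Step 1. The hybrid run.** Fix $z'\ne z$. The ratio $L(z')=\ell(z')/\ell(z)$ is almost surely well defined, and it is a product with one factor per episode.

Condition on the episodes before the $i$-th and on the coin $\mathcal I_i$. Episode $i$ is then played by a fixed policy $\pi$. By (3.1), for each $j\le H$, the conditional mean of $\sqrt{\mathbb P_{z'}(\tau_j^i)/\mathbb P_z(\tau_j^i)}$ equals
$$
\sum_{\tau_j}\sqrt{\mathbb P_z^\pi(\tau_j)\,\mathbb P_{z'}^\pi(\tau_j)} .
$$
This sum is always at most $1$, and it is at most $1-\eta$ when $j=H$ and $\mathcal I_i=1$. After averaging over the coin, each complete episode contributes at most $1-\epsilon\eta$, and the current episode contributes at most $1$. The tower rule gives $\mathbb E\sqrt{L(z')}\le(1-\epsilon\eta)^{t-1}$.

By Assumption 4.3,
$$
w(z')\le\min\{1,c_{\mathcal Z}L(z')\}\le\sqrt{c_{\mathcal Z}L(z')}\le c_{\mathcal Z}\sqrt{L(z')} .
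$$
Taking expectations and summing over $z'\ne z$ proves the first bound.

**Step 2. Change of translator.** List the state–report pairs $(s_k,o_k)$ of the run in time order, and set
$$
W_m=\prod_{k=1}^m\frac{\hat{\mathbb O}(o_k\mid s_k)}{\mathbb O(o_k\mid s_k)} .
$$
The two runs share every kernel except the translator, and $\hat{\mathbb O}\ll\mathbb O$ by (4.1). Hence $W_m$ is the density of the deployed run with respect to the hybrid run, up to the $m$-th report.

In the hybrid run, given everything before $o_k$ (including $s_k$), the $k$-th factor has mean $1$ and second moment at most $1+\kappa$. Therefore
$$
\mathbb E[W_m]=1,\qquad\mathbb E[W_m^2]\le e^{m\kappa}.\tag{A.1}
$$
Since $0\le u_h^t\le1$, Cauchy–Schwarz and Step 1 give
$$
\hat{\mathbb E}[u_h^t]=\mathbb E[W_{Ht}\,u_h^t]\le\sqrt{\mathbb E[W_{Ht}^2]\;\mathbb E[u_h^t]}\le\sqrt{c_{\mathcal Z}|\mathcal Z|\,e^{H\kappa t-\epsilon\eta(t-1)}} .
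$$
The second bound follows because $\epsilon\eta\le1$. $\square$

### A.2 Proof of Theorem 4.5

If $\epsilon_0+H\kappa/\eta>1$, the claimed bound exceeds $HT$ and there is nothing to prove. Otherwise $\epsilon\eta-H\kappa=\eta\epsilon_0$ and $H\kappa\le1$. Fix an episode $t$, and drop $\omega^t$ from the notation.

**Step 1. Compare the two optimal policies.** Run any policy $\pi$ for one episode with the translator $\mathbb O$, and let $G\in[0,H]$ be its total reward. The change of measure and (A.1) apply to this episode with $m=H$. Since $e^x-1\le2x$ on $[0,1]$,
$$
|\hat{\mathcal J}_z(\pi)-\mathcal J_z(\pi)|=\big|\mathbb E_\pi[(W_H-1)(G-H/2)]\big|\le\frac H2\sqrt{e^{H\kappa}-1}\le\frac H2\sqrt{2H\kappa}.
$$
Apply this to $\hat\pi_z^*$ and to $\pi_z^*$. As $\mathcal J_z(\hat\pi_z^*)\le\mathcal J_z(\pi_z^*)$, we obtain
$$
\hat{\mathcal J}_z(\hat\pi_z^*)-\hat{\mathcal J}_z(\pi_z^*)\le H\sqrt{2H\kappa}.\tag{A.2}
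$$

**Step 2. Couple the Planner with the expert.** At each step $h<H$ of the deployed episode, draw an auxiliary subgoal $g_h^*\sim\pi^*_{z,h}(\cdot\mid\tau_h^t)$. Given the past, couple it maximally with the LLM's recommendation. By (4.2), Proposition 4.1 and the triangle inequality, the two differ with probability at most $\beta+\hat{\mathbb E}[u_h^t]$.

Build a second episode that copies the deployed one until the executed subgoal first differs from $g_h^*$. At that step it executes $g_h^*$, and it then continues independently under $\pi_z^*$ and $\hat{\mathbb O}$. This episode follows $\pi_z^*$ throughout, so its expected reward is $\hat{\mathcal J}_z(\pi_z^*)$.

The two rewards differ by at most $H$. They are equal unless $\mathcal I_t=1$ or some recommendation differs from $g_h^*$. A union bound and Lemma 4.4 give
$$
\hat{\mathcal J}_z(\pi_z^*)-\hat{\mathbb E}[\hat{\mathcal J}_z(\hat\pi^t)]\le H\Big(\epsilon+H\beta+\min\{1,Ae^{-\eta\epsilon_0t/2}\}\Big),\qquad A=H\sqrt{e\,c_{\mathcal Z}|\mathcal Z|}.\tag{A.3}
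$$

**Step 3. Sum over episodes.** Since $A\ge1$,
$$
\sum_{t\ge1}\min\{1,Ae^{-\eta\epsilon_0t/2}\}\le\int_0^\infty\min\{1,Ae^{-\eta\epsilon_0x/2}\}\,{\rm d}x=\frac{2(1+\log A)}{\eta\epsilon_0}=\frac{M}{\eta\epsilon_0}.
$$
Add (A.2) and (A.3), sum over $t\le T$, and substitute $\epsilon=\epsilon_0+H\kappa/\eta$. $\square$

### A.3 Proof of Theorem 4.6

With $\kappa=\beta=0$, Theorem 4.5 bounds the regret by $HT\epsilon_0+HM/(\eta\epsilon_0)$. For $\epsilon_0=\sqrt{M/(T\eta)}$, this equals $2H\sqrt{TM/\eta}$.

Since $\Lambda\ge\log2$, we have $M\le3H+\Lambda\le6H\Lambda$. For $\epsilon_0=\sqrt{H\Lambda/(T\eta)}$, the first term equals $H^{3/2}\sqrt{T\Lambda/\eta}$, and the second is therefore at most six times the first. $\square$

## B Proofs for Section 5: Practical Setting

### B.1 Proof of Theorem 5.5

Write $B=B_{\mathcal F}$, $B^-=B^-_{\mathcal F}$ and $C=32B^2B^-$. Both $B$ and $B^-$ are at least $1$, because $f^*(\cdot,s)$ has mean $1$ under $\mathcal P^-$. For $f\in\mathcal F$, put
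$$
d_f(s)=\sum_o\mathcal P^-(o)\frac{(f-f^*)^2}{f^*},\qquad X_i(f)=\sqrt{\frac{\mathbb D_f(y_i\mid o_i,s_i)}{\mathbb D_{f^*}(y_i\mid o_i,s_i)}},
$$
where $f$ and $f^*$ are evaluated at $(o,s)$ inside sums. Then $d_{\hat f}(s)$ is the $\chi^2$-divergence in (5.2).

**Step 1. One sample.** Given the earlier data and $s_i=s$, the pair $(o_i,y_i)$ has law $\frac12\mathcal P^-(o)f^*(o,s)^y$. The conditional mean of $1-X_i(f)$ is therefore
$$
\sum_o\mathcal P^-(o)\,\frac{1+f^*}{2}\,(1-a),\qquad\text{where }a=\frac{1+\sqrt{ff^*}}{\sqrt{(1+f)(1+f^*)}} .
$$
Using $1-a\ge(1-a^2)/2$, we get
$$
\frac{1+f^*}{2}(1-a)\ \ge\ \frac{(\sqrt f-\sqrt{f^*})^2}{4(1+f)}\ =\ \frac{(f-f^*)^2/f^*}{4(1+f)\big(1+\sqrt{f/f^*}\big)^2}\ \ge\ \frac{(f-f^*)^2}{Cf^*}.
$$
The last step uses $1+f\le2B$ and $(1+\sqrt{f/f^*})^2\le4BB^-$. Averaging over $s_i\sim\mu_i$ and using $1-x\le e^{-x}$, we find that the mean of $X_i(f)$ given the earlier data is at most $\exp(-\mathbb E_{\mu_i}[d_f]/C)$.

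**Step 2. All samples.** By the tower rule, for each fixed $f$, the variable
$$
Y_f=\prod_{i=1}^nX_i(f)\,e^{\mathbb E_{\mu_i}[d_f]/C}=e^{n\bar{\mathbb E}_{\mathtt{Rep}}[d_f]/C}\prod_{i=1}^nX_i(f)
$$
has mean at most $1$. By Markov's inequality, $\sum_fY_f\le|\mathcal F|/\delta$ with probability at least $1-\delta$. Since $\hat f$ maximizes the likelihood and $f^*\in\mathcal F$, we have $\prod_iX_i(\hat f)\ge1$. On that event,
$$
\bar{\mathbb E}_{\mathtt{Rep}}[d_{\hat f}]\le\frac{C\log(|\mathcal F|/\delta)}{n}\le\Delta_{\mathtt{Rep}}^2.\qquad\square
$$

### B.2 Proof of Theorem 5.7

With probability at least $1-2\delta$, both (5.1) and (5.2) hold. On this event, Assumption 5.6 gives (4.1) and (4.2) with
$$
\kappa=\Delta_{\mathtt{Rep}}^2/\lambda_R,\qquad\beta=\lambda_S\Delta_{\mathtt{LLM}} .
$$
The prescribed $\epsilon$ is then the one in Theorem 4.5. By §A.3, the first two terms of that theorem sum to at most the right-hand side of (4.3). Since $\lambda_R\le1$, we also have $\sqrt{2\kappa/H}\le2\Delta_{\mathtt{Rep}}/\lambda_R$. This proves the bound for both choices of $\epsilon_0$.

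Off this event the regret is at most $HT$, which adds at most $2\delta HT=2H\sqrt T$ to its expectation. $\square$

**Remark B.1 (Normalization).** Suppose that $\hat f(\cdot,s)\mathcal P^-$ has total mass $Z_s\ne1$, and that the Reporter samples from its normalization. Then Theorem 5.7 holds with $\Delta_{\mathtt{Rep}}$ doubled.

To see this, let $V_s$ be the variance of $\hat f/f^*$ under $\mathbb O(\cdot\mid s)$. Then $V_s+(Z_s-1)^2=d_{\hat f}(s)\le\kappa$, and the normalized kernel has $\chi^2$-divergence $V_s/Z_s^2$. If $\kappa\le1/4$, then $Z_s\ge1/2$, so (4.1) holds with $4\kappa$. If $\kappa>1/4$, the bound of Theorem 4.5 with $4\kappa$ already exceeds $HT$.
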